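# TYPICAL LOCAL RATES OF THE DAVIDON–LUKŠAN QUASI-NEWTON METHODS WITH UNIT STEPS

Claude

*Autonomous unpublished manuscript*

The quasi-Newton methods of Davidon, in the projection-free form of Lukšan, minimize a quadratic function in finitely many steps without exact line searches. We study their rates with unit steps near a nondegenerate minimizer of an analytic function whose cubic term is generic. The results hold with probability tending to one as a randomly chosen initial matrix approaches the inverse Hessian and the initial point approaches the minimizer still faster. The DFP, BFGS and Hoshino members of the class have errors $K^{k^2+O(k)}$ with $0<K\le 2^{-1/2}$, so their R-order is exactly one. The optimally conditioned member converges doubly exponentially. A cut-off in Lukšan's implementation makes all five rank-two members converge doubly exponentially.

## 1. INTRODUCTION

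In 1975 Davidon [5] found positive definite rank-two updates that keep quadratic termination when the line search is inexact. Lukšan [10] removed the projections from their definition. With unit steplength the iteration is

$$
(1.1)\qquad x^+=x-Hg,\qquad u^+=\beta u-\alpha v,\qquad H^+=H+\frac1\beta\left(vv^T-\varphi\,u^+(u^+)^T\right).
$$

Here $g$ is the gradient of a function $F$ of $n\ge2$ variables, and

$$
d=x^+-x,\qquad y=g^+-g,\qquad v=d-Hy,\qquad \alpha=u^Ty,\qquad\beta=v^Ty .
$$

Initially $u=Hg$. The main question of [10] is how to choose $\varphi$. Its choices $m=1,2,3$ give the projected DFP, BFGS and Hoshino updates. The choice $m=4$ preserves $\det H$, and $m=5$ is Davidon's optimally conditioned update. A sixth choice reduces near the solution to the rank-one update, in which $u$ plays no part, and we do not consider it. The implementation in [10] also has a *cut-off*, which replaces $\varphi$ by zero when a scaled value of $\varphi$ exceeds $10^4$.

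Quadratic termination is valued because it is expected to give multi-step quadratic convergence on general functions. For classical variable metric methods this was proved with exact or sufficiently accurate line searches [3], [14]. Ritter [12] obtained a sharper estimate under a hypothesis on the iterates, and Xu and Hu [15] showed that this estimate can fail without it. The unit-step theory of [2], [13] does not cover projected updates. The results on hereditary updates in [4] and [6] use an independence hypothesis and restarts respectively, and the two-vector method of [1] is analysed for quadratic functions. Orders above one are obtained in [7], [9] from additional derivative information. We know of no earlier determination of the rate of (1.1), with these choices of $\varphi$, on nonquadratic functions of three or more variables.

In this paper we show that the expectation is right for some choices of $\varphi$ and wrong for others. Let $F$ be analytic near a minimizer $\bar x$ with positive definite Hessian $G$, and let its cubic term lie outside a certain proper algebraic set. Take

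$$
(1.2)\qquad x_0=\bar x+t\xi,\qquad H_0=G^{-1}+h\Delta,\qquad t,h>0,
$$

where the vector $\xi$ and the symmetric matrix $\Delta$ have any fixed joint density. Let $R(n,a)$ be the positive root of $R^n(R-1)=a$. Theorem 6.1 gives the following, with probability tending to one as $h\to0$ and $t/h\to0$.

* For $m=1,2,3$ without the cut-off, $|x_k-\bar x|=K^{k^2+O(k)}$ with $0<K\le2^{-1/2}$. Hence the convergence is not $N$-step quadratic for any $N$.
* For $m=5$ without the cut-off, the convergence is $(n+1)$-step quadratic, with R-order between $R(n+1,1)$ and $R(n,1)$.
* For $m=1,\dots,5$ with the cut-off, the R-order is between $R(n,\frac12)$ and $R(n,1)$.

In each case $H_k\to G^{-1}$. No hypothesis on the generated sequence is made.

The difficulty is that $u$ and $v$ become almost parallel. Then $u^+$ is very small, $\varphi$ is very large, and the direction of $u^+$ is decided by the cubic term of $F$. Section 2 derives a linear recurrence that governs this direction. Sections 3 and 4 show that the directions of the iterates become periodic with period $n+2$, provided certain divisors are not too small. Section 5 estimates the measure of the initial data for which this proviso fails.

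## 2. TWO FORMS OF THE ITERATION

We write $a\cdot b=a^Tb$, $\langle a,b\rangle=a^TH^{-1}b$ and $\tau=\langle v,v\rangle$. The choices of $\varphi$ in [10] are expressed through

$$
A=\beta^2\left(\tau\langle u,u\rangle-\langle u,v\rangle^2\right),\qquad B=(1+\tau/\beta)A,\qquad D=\langle u^+,v\rangle^2 .
$$

Expansion gives $A+D=\tau\langle u^+,u^+\rangle$. Put

$$
s=\frac D{A+D},\qquad \zeta=\frac{B+D}{A+D}=1+(1-s)\frac\tau\beta,\qquad \Phi=\varphi\,\frac{A+D}{\tau^2}.
$$

Then

$$
(2.1)\qquad H^+=H+\frac{vv^T}\beta-\Phi\,\frac\tau\beta\,\frac{u^+(u^+)^T}{\langle u^+,u^+\rangle}.
$$

Table 1 lists the five choices. In it $\chi(s)$ is the value of $\Phi$ at $\zeta=1$.

**Table 1.**

| $m$ | $\varphi/\tau^2$ | $\Phi$ | $\chi(s)$ |
|---|---|---|---|
| 1 | $D/((A+D)(B+D))$ | $s/\zeta$ | $s$ |
| 2 | $D/(B+D)^2$ | $s/\zeta^2$ | $s$ |
| 3 | $2D/((A+B+2D)(B+D))$ | $2s/(\zeta+\zeta^2)$ | $s$ |
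| 4 | $1/(B+D)$ | $1/\zeta$ | $1$ |
| 5 | $(D-B)/((A+D)(B+D))$ | $2s/\zeta-1$ | $2s-1$ |

For $m=5$ a negative value is replaced by zero [10, Theorem 2.2]. The *cut-off at level* $\Lambda>0$ replaces $\Phi$ by zero whenever

$$
(2.2)\qquad \Phi\,\tau^2\langle u,u\rangle/\langle u^+,u^+\rangle>\Lambda .
$$

The left side is the scaled parameter tested in Step 13 of [10, Algorithm 6.1], where $\Lambda=10^4$. Neither (2.1) nor (2.2) changes when $u$ is multiplied by a nonzero number, so we may rescale $u$ at every step.

These formulae are affine invariant. Until Section 6 we therefore assume that $\bar x=0$ and $G=I$. Thus

$$
g(x)=x+Q(x)+O(|x|^3),\qquad Q=\nabla P,
$$

where $P$ is the cubic term of $F$. We put $\pi(p)=p\cdot Q(p)$, $E=H-I$ and $w=d-y$.

The next lemma adapts the inverse form of [10, Section 3] to the error matrix $E$.

**Lemma 2.1.** Let $E=W^{-1}+\psi uu^T$ and $u=W^{-1}z$, where $W$ is symmetric. Put $a=y-Ww$, $\hat v=w-W^{-1}y$ and $\hat\beta=\hat v\cdot y$. Suppose that $a\cdot w\ne0$, and define

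$$
(2.3)\qquad W^+=W+\frac{aa^T}{a\cdot w},\qquad z^+=z-\frac{w\cdot z}{a\cdot w}\,a .
$$

If $\beta\hat\beta\ne0$, then $W^+$ is nonsingular and $(W^+)^{-1}=W^{-1}+\hat v\hat v^T/\hat\beta$. With $\tilde u=(W^+)^{-1}z^+$ we have $u^+=\hat\beta\tilde u$. Whenever (2.1) is defined,

$$
(2.4)\qquad E^+=(W^+)^{-1}+\psi^+\tilde u\tilde u^T,\qquad \psi^+=\psi\,\frac{\hat\beta}\beta-\frac{\Phi\tau}{\beta\langle\tilde u,\tilde u\rangle}.
$$

**Proof.** We have $\hat v=-W^{-1}a$ and $a\cdot w+a\cdot W^{-1}a=-\hat\beta$. The Sherman–Morrison formula gives the inverse of $W^+$.

Next, $v=\hat v-\psi\alpha u$ and $\beta=\hat\beta-\psi\alpha^2$. Hence $u^+=\hat\beta u-\alpha\hat v$ and $Wu^+=\hat\beta z+\alpha a$. Since $y\cdot u^+=0$,

$$
a\cdot u^+=-w\cdot Wu^+=-\hat\beta\,w\cdot z-\alpha\,a\cdot w .
$$

Therefore $W^+u^+=\hat\beta z^+$. Finally, comparing the coefficients of $uu^T$, $u\hat v^T+\hat vu^T$ and $\hat v\hat v^T$ gives

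$$
\psi uu^T+\frac{vv^T}\beta-\frac{\hat v\hat v^T}{\hat\beta}=\frac\psi{\beta\hat\beta}\,u^+(u^+)^T ,
$$

which proves (2.4). □

## 3. CYCLES OF DIRECTIONS

A *chain* is a list of $n$ linearly independent unit vectors in which two distinct vectors are orthogonal exactly when they are not neighbours. A *cycle* $C$ is a sequence $(c_k)_{k\in\mathbb Z}$ of period $n+2$ such that any $n$ consecutive vectors form a chain and $c_k\cdot c_{k+n}=0$. We put $\kappa_k=c_k\cdot c_{k+1}$.

These configurations belong to the classical theory of orthoschemes. Their Lorentzian counterparts are the Napier cycles of Im Hof [8]. We include the proof of the property that we need.

**Lemma 3.1.** Every chain extends to a cycle, uniquely up to signs. In a cycle, $0<\kappa_k^2<1$ and $\kappa_k^2+\kappa_{k+1}^2\le1$.

**Proof.** Given a chain $c_0,\dots,c_{n-1}$, let $c_n$ be a unit normal to $c_0,\dots,c_{n-2}$. Then $c_n\cdot c_{n-1}\neq0$, because $c_n$ cannot be orthogonal to a basis. Multiplying a linear relation among $c_1,\dots,c_n$ successively by $c_0,\dots,c_{n-2}$ shows that the relation is trivial. Thus $c_1,\dots,c_n$ is a chain, and the construction can be repeated.

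Both $c_k$ and $c_{k+n+2}$ are orthogonal to $c_{k+2},\dots,c_{k+n}$, so they agree up to sign. Neighbours are independent and not orthogonal, which gives $0<\kappa_k^2<1$. The last assertion is Bessel's inequality for $c_{k+1}$ and the orthonormal pair $c_k,c_{k+2}$. □

By the Gram–Schmidt process, every cycle is given up to signs by

$$
(3.1)\qquad c_0=f_0,\qquad c_{k+1}=f_k\cos\vartheta_k+f_{k+1}\sin\vartheta_k\quad(0\le k\le n-2),\qquad c_n=f_{n-1},
$$

with $c_{n+1}$ parallel to the vector product of $c_1,\dots,c_{n-1}$. Here $(f_0,\dots,f_{n-1})\in SO(n)$ and $\sin\vartheta_k\cos\vartheta_k\ne0$. The parameters $(f,\vartheta)$ provide local coordinates and a measure on cycles.

Define

$$
\Pi(p)=I-\frac{p\,Q(p)^T}{\pi(p)},\qquad \Pi_k=\Pi(c_k),\qquad Y_k=Q(c_{k-1})^\perp,\qquad M_k=\Pi_{k+n+1}\cdots\Pi_k .
$$

The projector $\Pi_k$ has range $Y_{k+1}$, and its kernel is spanned by $c_k$. We call a cycle *regular* if, for every $k$:

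* **(R1)** $\pi(c_k)\ne0$, $Q(c_{k-1})\cdot c_k\ne0$ and $\kappa_k^2\ne\frac12$;
* **(R2)** no nonzero $M_k$-invariant subspace of $Y_k$ is orthogonal to $c_{k+1}$.

By (R1), $\Pi_k$ maps $Y_k$ bijectively onto $Y_{k+1}$. Condition (R2) says that the functionals $c_{k+1}^TM_k^j$, $0\le j\le n-2$, are independent on $Y_k$. It is therefore the nonvanishing of a determinant.

We call $P$ *admissible* if it has at least one regular cycle.

**Lemma 3.2.** If $P$ is admissible, almost every cycle is regular. All cubic forms outside a proper algebraic set are admissible.

**Proof.** After denominators are cleared, each condition is the nonvanishing of an analytic function on the connected manifold $SO(n)\times\mathbb R^{n-1}$. This proves the first assertion.

Since $\kappa_0=\cos\vartheta_0$ and a shifted cycle is again a cycle, the same argument gives a cycle with all $\kappa_k^2\ne\frac12$. Fix it. The remaining conditions are rational in $P$, so it suffices to satisfy each of them separately.

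Choose a unit vector $b$ that is neither parallel nor orthogonal to any $c_j$. Write $c_j/(b\cdot c_j)=b+r_j$, where $0\ne r_j\in Y=b^\perp$. For a symmetric matrix $S$ with $Sb=0$, take

$$
P(x)=\tfrac13(b\cdot x)^3+\tfrac\lambda2(b\cdot x)(x\cdot Sx).
$$

Condition (R1) holds for small $\lambda$. The vector $Q(c_j)$ is parallel to $b+\lambda Sr_j+O(\lambda^2)$.

Identify each $Y_j$ with $Y$ by orthogonal projection. Then $\Pi_j:Y_j\to Y_{j+1}$ becomes $I-\lambda r_j(r_j-r_{j-1})^TS+O(\lambda^2)$. Hence $M_k$ becomes

$$
I-\lambda\Gamma S+O(\lambda^2),\qquad \Gamma=\sum_j r_j(r_j-r_{j-1})^T,
$$

where the sum is over one period. The matrix $\Gamma+\Gamma^T=\sum_j(r_j-r_{j-1})(r_j-r_{j-1})^T$ is positive definite on $Y$, since the $c_j$ span $\mathbb R^n$.

The matrices $M_k$ and $(M_k-I)/\lambda$ have the same invariant subspaces. Thus (R2) holds at the index $k$, for small $\lambda\ne0$, if $r_{k+1}$ is a cyclic vector of $S\Gamma^T$ on $Y$.

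To find such an $S$, construct a basis $v_1=r_{k+1},v_2,\dots,v_{n-1}$ of $Y$ with

$$
v_i\cdot\Gamma v_{j+1}=v_j\cdot\Gamma v_{i+1}\qquad(1\le i<j\le n-2).
$$

To obtain $v_{j+1}$, take any vector of $Y$ outside the span of $v_1,\dots,v_j$ and add a suitable combination of $v_1,\dots,v_{j-1}$. This is possible because $\Gamma+\Gamma^T$ is definite. The displayed equations are exactly the conditions for the existence of a symmetric $S$ with $S\Gamma^Tv_j=v_{j+1}$ for $j\le n-2$. □

We now use cycles as coordinates for the initial data. Fix $m$ and put $\chi_k=\max(0,\chi(\sin^2\vartheta_k))$ for $k\le n-2$. For $\omega\in\mathbb R^n$ let

$$
(3.2)\qquad \Delta_k=\sum_{j=k}^{n-2}\omega_j\left(c_{j+1}c_{j+1}^T-\chi_jf_{j+1}f_{j+1}^T\right)+\omega_{n-1}c_nc_n^T\qquad(0\le k\le n-1).
$$

In the basis $f$, the equation $\Delta_0z=c_0$ is a lower bidiagonal system for $\omega$. It is nonsingular if $c_k\cdot z\ne0$ for $1\le k\le n$. A parameter $\theta=(C,z)$ with this property therefore determines $\omega$, and hence the pair $(\xi,\Delta)=(c_0,\Delta_0)$.

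We call such a $\theta$ *regular* if $C$ is regular, all $\sin^2\vartheta_k\ne\frac12$, all $\omega_k\ne0$, and all leading principal minors of $\Delta$ in the basis $f$ are nonzero. The regular parameters form an open set, on which $(\xi,\Delta)$ is analytic in $\theta$. This set has the same dimension as the manifold of pairs $(\xi,\Delta)$ with $|\xi|=1$.

**Lemma 3.3.** If $P$ is admissible, almost every pair $(\xi,\Delta)$ with $|\xi|=1$ comes from a regular parameter.

**Proof.** We use repeatedly that a locally Lipschitz map between manifolds of equal dimension takes null sets to null sets.

For almost every pair, the Lanczos process started at $\xi$ gives a basis $f\in SO(n)$ in which $\Delta$ is tridiagonal, with nonzero off-diagonal entries and nonzero leading principal minors. Comparison with (3.2) determines successively $\omega_k\cos^2\vartheta_k$ and $\omega_k\cos\vartheta_k\sin\vartheta_k$, and finally $\omega_{n-1}$. At each stage only one value of the current diagonal entry prevents a solution with $\omega_k\ne0$. Thus almost every pair has the form (3.2), and null sets of $(f,\vartheta,\omega)$ may be discarded.

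Fix $(f,\vartheta)$. The subdiagonal entries of the bidiagonal system are nonzero linear forms in $z$, so for generic $z$ all $\omega_k$ are nonzero. Then $\Delta$ is an irreducible tridiagonal matrix with $f_0$ in its range. It is nonsingular, since a null vector would have a zero first component and would therefore vanish.

So the rational map $\omega\mapsto z=\Delta^{-1}c_0$ has a rational right inverse. Its Jacobian is not identically zero, and inverse images of null sets are null. The conditions on $z$ therefore hold for almost all $\omega$. The conditions on $C$ hold almost everywhere by Lemma 3.2. □

## 4. ANALYSIS OF THE ITERATION NEAR A CYCLE

Fix a regular real parameter $\theta^*=(C^*,z^*)$. Let $\theta=(C,z)$ range over a small *complex* ball $U$ about $\theta^*$, and let the initial data be given by (1.2). The quantities of Section 3 and the gradient $g$ extend holomorphically.

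The product $a\cdot b$ remains bilinear, and a unit vector is one with $p\cdot p=1$. The symbol $|\cdot|$ denotes the usual vector or operator norm. We write $x_k=e_kp_k$, where $e_k$ is a scalar and $p_k$ is a unit vector near $c_k=c_k(C)$.

We distinguish two cases.

* **Case I:** $m\le3$, without the cut-off.
* **Case II:** $m=5$ without the cut-off, or any $m\le5$ with the cut-off.

The tests that replace $\Phi$ by zero are not holomorphic, so for the present we prescribe their outcomes. In a step $k\le n-2$ we use the rational expression from Table 1, except that $\Phi=0$ if $\chi_k=0$ at $\theta^*$. In a step $k\ge n-1$ we use that expression if $k\in J$, and $\Phi=0$ otherwise. The set $J$ is called the *pattern*.

In Case I the only allowed pattern is $\{n-1,n,\dots\}$. In Case II a pattern is allowed if it contains no $n+1$ consecutive integers and, when $m=5$, if $\kappa_{k+1}(C^*)^2>\frac12$ for all $k\in J$.

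Fix $\mu\in(0,1)$. In Case I we require $\mu^{12}>\max_k\kappa_k(C^*)^2$. Put

$$
\sigma=\max(h,t/h)^{1/24},\qquad\sigma_k=\sigma\mu^k,\qquad\eta_k=\sigma_k^6,\qquad\varepsilon_k=\sigma_k^{12}.
$$

In particular $h\le\varepsilon_0^2$ and $t/h\le\varepsilon_0^2$.

Constants in $O(\cdot)$ may depend on $F,m,\Lambda,\theta^*,\mu$. They do not depend on the iteration index or on $\theta,J,t,h$. We write $a\asymp b$ if $a=O(|b|)$ and $b=O(|a|)$. Throughout, first $U$ and then $\sigma$ are taken sufficiently small.

We start (2.3) with

$$
W_0=(h\Delta)^{-1},\qquad z_0=\Delta^{-1}H_0g_0/t=z+O(\varepsilon_0^2).
$$

Then $E_0=W_0^{-1}$, and $W_0^{-1}z_0$ is parallel to $u_0$. For $j\ge n-1$, let $q_j$ be the unit vector near $c_{j+1}$ that is orthogonal to $p_{j-n+1},\dots,p_{j-1}$.

**Lemma 4.1.** Suppose that the iteration is defined up to $x_k,H_k$, and that

$$
(4.1)\qquad |E_j|\le\varepsilon_j,\qquad e_j\ne0,\qquad |p_j-c_j|\le\sigma\qquad(j\le k).
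$$

Then (2.3) defines $W_j,z_j$ for $j\le k+1$. For $j\le k$,

$$
(4.2)\qquad
\begin{gathered}
|x_j|\le\varepsilon_0\varepsilon_j,\qquad x_{j+1}=O(\varepsilon_j)e_j,\qquad y_j=-e_j(p_j+O(\varepsilon_j)),\\
z_{j+1}=(\Pi(p_j)+O(\varepsilon_j))z_j .
\end{gathered}
$$

For $n\le j\le k+1$ the matrix $W_j$ is nonsingular, and there is a scalar $\nu_j\asymp e_{j-n}$ such that

$$
(4.3)\qquad W_j^{-1}=\nu_j\left(q_jq_j^T+O(\varepsilon_j)\right).
$$

**Proof.** The identity $x_{j+1}=-E_jg_j-(g_j-x_j)$ gives the first three estimates by induction. Consequently $w_j=e_j^2(Q(p_j)+O(\varepsilon_j))$.

We claim that $e_jW_j=O(\varepsilon_j)$ for $j\le k$. This is true for $j=0$. If it holds for $j$, then $a_j=-e_j\hat a_j$ with $\hat a_j=p_j+O(\varepsilon_j)$. Also $a_j\cdot w_j=-e_j^3\pi_j$ with $\pi_j=\pi(p_j)+O(\varepsilon_j)\asymp1$. This gives the formula for $z_{j+1}$, together with

$$
W_{j+1}=W_j-\frac{\hat a_j\hat a_j^T}{e_j\pi_j}.
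$$

For small $\sigma$, the matrix $e_jW_{j+1}$ is bounded by a constant independent of the one in the claim. The claim for $j+1$ then follows from $x_{j+1}=O(\varepsilon_j)e_j$.

For $j\ge n$, let $b_{j-n},\dots,b_{j-1}$ be the basis dual to $\hat a_{j-n},\dots,\hat a_{j-1}$. It is bounded, by (4.1). Then

$$
(W_j-W_{j-n})^{-1}=-\sum_{i=j-n}^{j-1}e_i\pi_i\,b_ib_i^T=-e_{j-n}\pi_{j-n}\left(b_{j-n}b_{j-n}^T+O(\varepsilon_j)\right).
$$

Since $e_{j-n}W_{j-n}=O(\varepsilon_j)$, a Neumann series gives the same estimate for $W_j^{-1}$. Finally, $b_{j-n}=q_j/(q_j\cdot p_{j-n})+O(\varepsilon_j)$, which proves (4.3). □

**Lemma 4.2.** The iteration is defined up to $x_{n-1},H_{n-1}$. For $k\le n-1$,

$$
E_k=h(\Delta_k+O(\varepsilon_0^2)),\qquad p_k=c_k+O(\varepsilon_0^2),\qquad e_k\asymp th^k .
$$

After $u_k$ is rescaled, we have

$$
(4.4)\qquad u_k=W_k^{-1}z_k,\qquad E_k=W_k^{-1}+\psi_ku_ku_k^T .
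$$

Formula (4.3) also holds for $j=n-1$, with $\nu_{n-1}\asymp h$. In each step $k\le n-2$ we have $s=\sin^2\vartheta_k+O(\varepsilon_0^2)$ and $\zeta=1+O(h)$, and the left side of (2.2) is $O(h^2)$.

**Proof.** In this proof $\approx$ means equality up to a relative error $O(\varepsilon_0^2)$. We prove the first display by induction, together with the assertion that a multiple of $u_k$ is $\approx f_k$.

Let $k\le n-2$ and scale $u_k$ in this way. Since $\Delta_kc_k=\omega_k\kappa_kc_{k+1}$ and $e_k/h=O(\varepsilon_0^2)$,

$$
-x_{k+1}\approx v\approx he_k\omega_k\kappa_kc_{k+1},\qquad y\approx-e_kc_k,\qquad\beta\approx-he_k^2\omega_k\kappa_k^2,\qquad\tau/\beta\approx-h\omega_k .
$$

Using $\kappa_k=(c_k\cdot f_k)\cos\vartheta_k$, we obtain

$$
u^+\approx he_k^2\omega_k\kappa_k(c_k\cdot f_k)\sin\vartheta_k\,f_{k+1}.
$$

These formulae give the assertions about $s$, $\zeta$ and (2.2). Substitution in (2.1) gives $E_{k+1}=h(\Delta_{k+1}+O(\varepsilon_0^2))$.

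Lemma 4.1 now applies, so $a_k\cdot w_k\ne0$. Let $\hat\Delta_k$ be the matrix left by $k$ steps of symmetric Gaussian elimination applied to $\Delta$ in the basis $f$. It annihilates $f_0,\dots,f_{k-1}$, and its pivot $f_k\cdot\hat\Delta_kf_k$ is nonzero by regularity.

If $W_k^{-1}\approx h\hat\Delta_k$, then $\hat v\approx he_k(c_k\cdot f_k)\hat\Delta_kf_k$ and $\hat\beta\asymp he_k^2$. Lemma 2.1 gives (4.4) for $k+1$ and $W_{k+1}^{-1}\approx h\hat\Delta_{k+1}$. The last matrix $\hat\Delta_{n-1}$ is a nonzero multiple of $c_nc_n^T$, and $q_{n-1}\approx c_n$. □

From now on $u_k$ is scaled as in (4.4). The two lemmas give, for $j\ge n-1$ and as long as (4.1) holds,

$$
(4.5)\qquad e_j=O(\varepsilon_j)\nu_j,\qquad\nu_{j+1}=O(\varepsilon_j)\nu_j .
$$

We attach a cycle $C_j$ to the directions $p_{j-n+1},\dots,p_j$. Apply the Gram–Schmidt process to them, keep in each $p_i$ only its components along its own and the preceding basis vector, and normalize. The result is a chain, which extends to a cycle $C_j$ near $C^*$.

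This construction is holomorphic. It returns the original cycle when the directions already belong to one. If the products of non-neighbouring directions are $O(\eta_j)$, then

$$
(4.6)\qquad p_i=c_i(C_j)+O(\eta_j)\quad(j-n<i\le j),\qquad q_j=c_{j+1}(C_j)+O(\eta_j).
$$

By Lemma 4.2, (4.6) holds for $j=n-1$, and $C_{n-1}=C+O(\varepsilon_0^2)$.

By (4.3) and (4.4), $u_j$ is almost parallel to $q_j$ unless $q_j\cdot z_j$ is small. This leads to the condition

$$
(\mathrm N_j)\qquad |q_j\cdot z_j|>\sigma_j^3|z_j| .
$$

It can be checked as soon as $x_j$ is known, before $H_j$ is formed.

**Theorem 4.1.** Let $J$ be an allowed pattern, and suppose that $(\mathrm N_j)$ holds successively for $j=n-1,\dots,k$. Then the iteration is defined up to $H_k$ and $x_{k+1}$, (4.1) holds, and (4.6) holds for $n-1\le j\le k+1$. There are scalars $\gamma_j$ such that, for $n-1\le j\le k$,

$$
(4.7)\qquad E_j=\gamma_j(q_jq_j^T+O(\eta_j)),\qquad \nu_j=O(|\gamma_j|),\qquad e_{j+1}\asymp\gamma_je_j,\qquad C_{j+1}=C_j+O(\eta_j).
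$$

For $n-1\le j<k$,

$$
(4.8)\qquad \gamma_{j+1}=\begin{cases}\gamma_j\left(\chi(\kappa_{j+1}(C_j)^2)+O(\eta_j)\right),&j\in J,\\ \nu_{j+1}(1+O(\eta_j)),&j\notin J,\end{cases}
$$

and in step $j$ we have

$$
(4.9)\qquad s=\kappa_{j+1}(C_j)^2+O(\eta_j),\qquad\zeta=1+O(\varepsilon_j),\qquad
\left|\frac{\tau^2\langle u,u\rangle}{\langle u^+,u^+\rangle}\right|\ge\mathrm{const}\cdot\frac{\sigma_j^6|\gamma_j|^4}{|\nu_{j+1}|^2}
$$

with a positive constant.

**Proof.** Put $l_j=\nu_j\,q_j\cdot z_j$ and $\gamma_j=\nu_j+\psi_jl_j^2$. By (4.3) and $(\mathrm N_j)$,

$$
(4.10)\qquad u_j=l_j(q_j+O(\sigma_j^9)).
$$

Lemma 4.2 gives $\gamma_{n-1}=h(\omega_{n-1}+O(\eta_0))$. We can therefore fix $b\ge2$ with $|\nu_{n-1}|\le b|\gamma_{n-1}|$.

The induction hypothesis consists of (4.1) and (4.4) up to the index $k$, together with $|\nu_j|\le b|\gamma_j|$ for $n-1\le j\le k$. It holds for $k=n-1$. Every $O$-constant below is derived from this hypothesis and Lemma 4.2 alone, so the constants do not grow with $k$.

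*(a) The next point.* Let $n-1\le j\le k$. Both $\nu_j$ and $\psi_jl_j^2$ are $O(|\gamma_j|)$. Thus (4.3), (4.4) and (4.10) give the formula for $E_j$ in (4.7). By (4.5),

$$
x_{j+1}=-\gamma_je_j\left((q_j\cdot p_j)q_j+O(\eta_j)\right).
$$

The number $q_j\cdot p_j$ is close to $\kappa_j\ne0$. Hence $e_{j+1}\asymp\gamma_je_j$ and $p_{j+1}=q_j+O(\eta_j)$.

*(b) The cycle.* By (a), the products of $p_{j+1}$ with $p_{j-n+1},\dots,p_{j-1}$ are $O(\eta_j)$. Together with Lemma 4.2, this proves (4.6) up to the index $k+1$.

The directions that define $C_{j+1}$ are within $O(\eta_j)$ of the corresponding vectors of $C_j$. Hence $C_{j+1}=C_j+O(\eta_j)$. Summation gives $p_{k+1}-c_{k+1}=O(\eta_0)$, which is smaller than $\sigma$ in norm.

*(c) The next matrix.* Assume $(\mathrm N_{k+1})$ and write $\kappa=q_k\cdot p_k$. In step $k$, (4.2), (4.3) and (4.5) give

$$
\begin{aligned}
\hat v&=\nu_ke_k(\kappa q_k+O(\eta_k)),&\hat\beta&=-\nu_ke_k^2(\kappa^2+O(\eta_k)),\\
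v&=\gamma_ke_k(\kappa q_k+O(\eta_k)),&\beta&=-\gamma_ke_k^2(\kappa^2+O(\eta_k)).
\end{aligned}
$$

In particular $\beta\hat\beta\neq0$ and $\tau/\beta=-\gamma_k(1+O(\eta_k))$.

By Lemma 2.1, $u^+=\hat\beta u_{k+1}$, where $u_{k+1}=W_{k+1}^{-1}z_{k+1}$ satisfies (4.10). Hence $s=(q_k\cdot q_{k+1})^2+O(\eta_k)$ and $\zeta=1+O(\varepsilon_k)$, and the update is defined. Moreover $|z_{k+1}|=O(|z_k|)$, so $(\mathrm N_k)$ gives

$$
l_{k+1}/l_k=O(\sigma_k^{-3})\,\nu_{k+1}/\nu_k .
$$

The quotient in (4.9) is $\asymp\gamma_k^4l_k^2/(\nu_k^2l_{k+1}^2)$, so (4.9) follows.

By (2.4),

$$
\psi_{k+1}l_{k+1}^2=\psi_kl_k^2\,\frac{\hat\beta}\beta\left(\frac{l_{k+1}}{l_k}\right)^2+\Phi\gamma_k(1+O(\eta_k)).
$$

The first term is $O(\sigma_k^{-6})\nu_{k+1}^2/\nu_k$, which is $O(\eta_k)\nu_{k+1}$ by (4.5). Therefore

$$
\gamma_{k+1}=\nu_{k+1}(1+O(\eta_k))+\Phi\gamma_k(1+O(\eta_k)).
$$

If $k\notin J$, then $\Phi=0$. If $k\in J$, then $\Phi=\chi(\kappa_{k+1}(C_k)^2)+O(\eta_k)\asymp1$, while $\nu_{k+1}=O(\varepsilon_k)\gamma_k$. In both cases we obtain (4.8) and $|\nu_{k+1}|\le2|\gamma_{k+1}|$. As in (a), it follows that $E_{k+1}=O(|\gamma_{k+1}|)$.

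*(d) The size of the next matrix.* In Case I, (4.8) gives $|\gamma_{j+1}|\le\mu^{12}|\gamma_j|$. Hence $\gamma_{k+1}=O(h\mu^{12k})=O(\varepsilon_0\varepsilon_{k+1})$.

In Case II, let $j$ be the last index in $[n-1,k]$ that is not in $J$. Then $j\ge k-n$, so

$$
\gamma_{k+1}\asymp\nu_{j+1}\asymp e_{j+1-n}=O(\varepsilon_0\varepsilon_{k+1}).
$$

If there is no such index, then $k\le2n-2$ and $\gamma_{k+1}=O(h)$, which gives the same bound.

Thus $|E_{k+1}|\le\varepsilon_{k+1}$, and the induction is complete. □

## 5. EXCLUSION OF SMALL DIVISORS

By (4.2), the vector $z_k$ is multiplied by approximately $M_k$ in each period. If the dominant eigenvalues of $M_k$ are complex, then $z_k$ rotates, and no fixed lower bound for $|q_k\cdot z_k|/|z_k|$ can be expected. We shall instead remove the parameters that violate $(\mathrm N_k)$. The device of shrinking complex neighbourhoods is borrowed from Kolmogorov–Arnold–Moser theory (see [11]). No result of that theory is used.

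**Lemma 5.1.** We can choose a number $\lambda>0$, the number $\mu$ of Section 4, and projectors $S_k(C)$ so that the following holds on a complex neighbourhood of $C^*$. In Case II we can take $\mu<\frac12$.

The projectors are periodic in $k$, holomorphic in $C$, and real for real $C$. They satisfy $S_{k+1}\Pi_k=\Pi_kS_k$ and $|c_{k+1}^TS_k|\asymp1$. For $k\ge j$ the matrix

$$
T_{k,j}=\lambda^{j-k}\,\Pi_{k-1}\cdots\Pi_j\qquad(T_{j,j}=I)
$$

maps the range of $S_j$ bijectively onto that of $S_k$. If $T_{k,j}^{-1}$ denotes the inverse of this restriction, then

$$
(5.1)\qquad T_{k,j}=O(\mu^{j-k}),\qquad T_{k,j}^{-1}S_k=O(\mu^{j-k}),\qquad T_{k,j}(I-S_j)=O(\mu^{3(k-j)}).
$$

**Proof.** In Case II take $\lambda=1$, and let $S_k$ project onto $Y_k$ along $c_k$. Choose $\mu<\frac12$ so that $1/\mu$ bounds the norms of all $\Pi_k$ and of the inverses of $\Pi_k:Y_k\to Y_{k+1}$. The last matrix in (5.1) is zero for $k>j$.

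In Case I note that $\Pi_kM_k=M_{k+1}\Pi_k$. By (R1) the matrices $M_k(C^*)$ have the same spectrum and a positive spectral radius, which we write as $\lambda^{n+2}$. Let $S_k$ be the spectral projector for the eigenvalues of largest modulus, continued holomorphically from $C^*$.

Take $\mu$ so close to one that $\mu^{12}>\max_k\kappa_k(C^*)^2$ and all other eigenvalues have modulus below $(\lambda\mu^3)^{n+2}$. Near $C^*$ this inequality persists, and the selected eigenvalues have moduli strictly between $(\lambda\mu)^{n+2}$ and $(\lambda/\mu)^{n+2}$. The Cauchy integral formula for powers of $M_k$ gives (5.1).

In both cases the range of $S_k(C^*)$ is a nonzero invariant subspace of $Y_k$. Thus $c_{k+1}^TS_k\ne0$ by (R2), and this remains true near $C^*$. □

We use this $\mu$ from now on. We take $U$ so small that its cycles lie in a compact ball inside the neighbourhood of Lemma 5.1. By Cauchy's estimate, (5.1) then holds also for first derivatives with respect to $C$.

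**Theorem 5.1.** Let $\Theta\subset U$ be a sufficiently small closed real ball about $\theta^*$. Outside a subset of $\Theta$ of measure $O(\sigma^2)$, condition $(\mathrm N_k)$ holds for all $k\ge n-1$ and all allowed patterns simultaneously.

**Proof.** We first fix a pattern. Put $\bar z_k=\lambda^{-k}z_k$.

*(a) An almost conserved quantity.* Let $k\ge n-1$, and suppose that $(\mathrm N_j)$ holds for $n-1\le j<k$. Evaluate all $T$ and $S$ at $C_k$. For $j<k$ we have $p_j=c_j(C_k)+O(\eta_j)$, by Lemma 4.2, (4.6) and (4.7). Thus (4.2) gives

$$
\bar z_{j+1}=T_{j+1,j}\bar z_j+r_j,\qquad r_j=O(\eta_j)|\bar z_j|,\qquad \bar z_k=T_{k,0}z_0+\sum_{j<k}T_{k,j+1}r_j .
$$

By (5.1) and the discrete Gronwall inequality, $\bar z_j=O(\mu^{-j})$ for $j\le k$. Hence $r_j=O(\sigma^6\mu^{5j})$.

Define

$$
Z_k=T_{k,0}^{-1}S_k\bar z_k+(I-S_0)z,\qquad X_k=(C_k,Z_k),\qquad X_{n-2}=\theta .
$$

We claim that

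$$
(5.2)\qquad X_k-X_{k-1}=O(\sigma_k^4).
$$

For $k=n-1$ this follows from the formula for $\bar z_k$ and Lemma 4.2. Let $k\ge n$. If $Z_{k-1}$ were computed with $C_k$ in place of $C_{k-1}$, it would change by $O(\eta_k\mu^{-2k})$. It would then differ from $Z_k$ by $T_{k,0}^{-1}S_kr_{k-1}=O(\eta_k\mu^{-2k})$. Together with (4.7), this proves (5.2).

The last bound in (5.1) gives

$$
\bar z_k-T_{k,0}Z_k=T_{k,0}(I-S_0)(z_0-z)+\sum_{j<k}T_{k,j+1}(I-S_{j+1})r_j=O(\sigma^6\mu^{3k}).
$$

Consequently

$$
(5.3)\qquad q_k\cdot\bar z_k=\ell_k(X_k)+O(\sigma_k^3),\qquad\text{where}\quad\ell_k(C,Z)=c_{k+1}(C)\cdot T_{k,0}(C)Z .
$$

The function $\ell_k$ has Lipschitz constant $O(\mu^{-k})$ on bounded sets. For fixed $C$ it is linear in $Z$. Its norm is at least a positive constant times $\mu^k$, because $c_{k+1}^TT_{k,0}\,(T_{k,0}^{-1}S_k)=c_{k+1}^TS_k$.

*(b) The surviving parameters.* Put $\Theta_{n-2}=\Theta$ and define recursively

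$$
\Theta_k=\{\theta\in\Theta_{k-1}:\ |\ell_k(X_k(\theta))|\ge\sigma_k^2\}.
$$

Let $U_k$ be the complex $\sigma_k^3$-neighbourhood of $\Theta_k$. These sets decrease with $k$. We show by induction that $(\mathrm N_k)$ holds on $U_k$.

The earlier conditions hold on $U_{k-1}$. Hence $X_k$ is holomorphic there and satisfies (5.2) and (5.3). Every point of $U_k$ is at distance at least $(1-\mu^3)\sigma_{k-1}^3$ from the boundary of $U_{k-1}$. By Cauchy's estimate, the derivative of $X_k-X_{k-1}$ is $O(\sigma_k)$ on $U_k$. Summing over the indices up to $k$, we find that $X_k$ has derivative $I+O(\sigma)$ on $U_k$.

On the ball of radius $\sigma_k^3$ about a point of $\Theta_k$, the function $\ell_k(X_k)$ therefore varies by $O(\mu^{-k}\sigma_k^3)=O(\sigma\sigma_k^2)$. By (5.3), $|q_k\cdot\bar z_k|\ge\frac12\sigma_k^2$ on $U_k$. On the other hand, $\sigma_k^3|\bar z_k|=O(\sigma\sigma_k^2)$. This proves $(\mathrm N_k)$.

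*(c) The measure removed.* The map $X_j-X_{j-1}$ has Lipschitz constant $O(\sigma_j)$ on $\Theta_{j-1}$. For two points closer than $\frac12\sigma_{j-1}^3$ this follows from Cauchy's estimate. For other pairs it follows directly from (5.2). Summation gives

$$
|X_k(\theta)-X_k(\theta')|\ge\tfrac12|\theta-\theta'|\qquad(\theta,\theta'\in\Theta_{k-1}).
$$

Hence the measure of $\Theta_{k-1}\setminus\Theta_k$ is at most a fixed multiple of the measure of its image under $X_k$.

This image is real and lies in a fixed bounded set. For each $C$, its section lies in the slab $|\ell_k(C,Z)|<\sigma_k^2$, whose width is $O(\sigma_k^2\mu^{-k})$. By Fubini's theorem,

$$
\operatorname{meas}(\Theta_{k-1}\setminus\Theta_k)=O(\sigma^2\mu^k).
$$

In Case I there is one pattern, and we sum over $k$. In Case II the set $\Theta_{k-1}\setminus\Theta_k$ depends only on the elements of $J$ below $k$. There are at most $2^k$ possibilities, and $\mu<\frac12$. In both cases the total measure removed is $O(\sigma^2)$. □

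## 6. THE RATES OF CONVERGENCE

We return to the original coordinates and put $\delta_k=|x_k-\bar x|$. We say that the R-order lies in $[a,b]$ if all limit points of $|\log\delta_k|^{1/k}$ do. In the statement below, $\asymp$, $O$ and $o$ refer to $k\to\infty$, and the constants may depend on the initial data.

**Theorem 6.1.** Let $n\ge2$. Let $F$ be real analytic near a stationary point $\bar x$ with positive definite Hessian $G$, and suppose that the cubic term of $F(\bar x+G^{-1/2}x)$ is admissible. Let $x_0,H_0$ be given by (1.2), where $(\xi,\Delta)$ has a fixed probability density, and let $u_0=H_0g_0$. Consider the unit-step iteration (1.1) in any of the variants (a)–(c) below.

Then the following holds with probability tending to one as $h\to0$ and $t/h\to0$. The iteration is defined for all $k$ and does not terminate. All $H_k$ are positive definite, $x_k\to\bar x$, and $H_k\to G^{-1}$. There is a cycle $(c_k)$ such that the angle between the lines spanned by $G^{1/2}(x_k-\bar x)$ and $c_k$ tends to zero. With $\kappa_k=c_k\cdot c_{k+1}$, the rates are as follows.

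**(a)** For $m=1,2,3$ without the cut-off, put $K=|\kappa_0\kappa_1\cdots\kappa_{n+1}|^{1/(n+2)}$. Then $0<K\le2^{-1/2}$ and

$$
\delta_{k+1}/\delta_k\asymp|H_k-G^{-1}|\asymp K^{2k},\qquad\delta_k=K^{k^2+O(k)} .
$$

The R-order is one.

**(b)** For $m=5$ without the cut-off,

$$
\delta_{k+1}\asymp\begin{cases}\delta_k\,\delta_{k-n},&\kappa_k^2<\frac12,\\ \delta_k\,\delta_{k-n-1},&\kappa_k^2>\frac12,\end{cases}
$$

and no $\kappa_k^2$ equals $\frac12$. The R-order lies in $[R(n+1,1),R(n,1)]$, and $\delta_{k+n+1}=o(\delta_k^2)$.

**(c)** For $m=1,\dots,5$ with the cut-off at any fixed level $\Lambda>0$, the R-order lies in $[R(n,\frac12),R(n,1)]$.

**Proof.** Normalize so that $\bar x=0$ and $G=I$. By conditioning on $|\xi|$ and using dominated convergence, we may assume that $|\xi|=1$.

Countably many balls $\Theta$ of Theorem 5.1 cover the regular parameters. By Lemma 3.3, the images of finitely many of them carry probability arbitrarily close to one. On each ball the map $\theta\mapsto(\xi,\Delta)$ is Lipschitz, so the image of the exceptional set has measure $O(\sigma^2)$. Its probability tends to zero by absolute continuity. It therefore suffices to consider a real $\theta\in\Theta$ outside the exceptional set.

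*The actual iteration follows an allowed pattern.* For small $\sigma$, Lemma 4.2 shows that its steps $k\le n-2$ are those prescribed in Section 4. Suppose that it agrees with an allowed pattern before step $k\ge n-1$. Then Theorem 4.1 applies, including (4.9) at step $k$, since the quantities in (4.9) are computed before $\Phi$ is chosen. In Case I there is no test to check.

If $m=5$, then (4.9) shows that $2s/\zeta-1$ has the sign of $2\kappa_{k+1}(C^*)^2-1$. By Lemma 3.1 it cannot be positive at two consecutive steps. So the pattern remains allowed.

If the cut-off is used and $\Phi\ne0$ at step $k$, then $\Phi\asymp1$ and (2.2) fails. By (4.9),

$$
(6.1)\qquad\gamma_k^2=O(\sigma_k^{-3})\,|\nu_{k+1}| .
$$

Suppose that $\Phi\ne0$ at all the steps $k-n,\dots,k$, where $k-n\ge n-1$. Then $\gamma_k\asymp\gamma_{k-n}$ by (4.8). By (4.5) and (4.7),

$$
\nu_{k+1}\asymp e_{k-n+1}\asymp\gamma_{k-n}e_{k-n}=O(\varepsilon_k)\gamma_k^2 .
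$$

With (6.1) this gives $1=O(\sigma_k^9)$, which is false for small $\sigma$. So the pattern remains allowed in this case too.

*Convergence.* Theorem 4.1 now holds for all $k$. The cycles $C_k$ converge to a cycle $C_\infty$, with error $O(\eta_k)$. Together with (4.1), (4.2) and (4.6), this gives the assertions preceding (a). From now on $\kappa_k$ refers to $C_\infty$. By (4.7),

$$
(6.2)\qquad\delta_{k+1}/\delta_k\asymp|\gamma_k|\asymp|E_k| .
$$

*Proof of (a).* By (4.8), $\gamma_{k+1}/\gamma_k=\kappa_{k+1}^2(1+O(\eta_k))$. The errors are summable, so $\gamma_k\asymp K^{2k}$. Multiplying the relations (6.2) gives $\log\delta_k=k^2\log K+O(k)$. Lemma 3.1 gives $0<|\kappa_k\kappa_{k+1}|\le\frac12$, and hence $0<K\le2^{-1/2}$.

*Proof of (b).* The numbers $\kappa_k^2-\frac12$ have the same signs at $C_\infty$ as at $C^*$. If $\kappa_k^2<\frac12$, then $k-1\notin J$, so $\gamma_k\asymp\delta_{k-n}$. If $\kappa_k^2>\frac12$, then $k-1\in J$ and $k-2\notin J$, so $\gamma_k\asymp\gamma_{k-1}\asymp\delta_{k-n-1}$. With (6.2) this proves the displayed relation.

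In particular,

$$
\delta_{k+n+1}=O(\delta_k\,\delta_{k-1}\cdots\delta_{k-n-1}),\qquad\delta_{k-1}\delta_{k-n-1}=O(\delta_k).
$$

As $n\ge2$, the first product contains a further factor tending to zero. Thus $\delta_{k+n+1}=o(\delta_k^2)$.

Put $L_k=-\log\delta_k$. If $L_{k+1}\ge L_k+(a-o(1))L_{k-j}$, comparison with geometric sequences gives $\liminf L_k^{1/k}\ge R(j,a)$. The reverse inequality gives the corresponding bound for the upper limit. In the present case

$$
L_k+L_{k-n-1}-O(1)\le L_{k+1}\le L_k+L_{k-n}+O(1),
$$

which proves the assertion on the R-order.

*Proof of (c).* Since $\delta_{k-n}\asymp\nu_k=O(|\gamma_k|)$, we again have $L_{k+1}\le L_k+L_{k-n}+O(1)$.

If $k-1\notin J$, then $\gamma_k\asymp\delta_{k-n}$. Otherwise $\gamma_k\asymp\gamma_{k-1}$, and (6.1) applies at step $k-1$. In both cases $\gamma_k^2=O(\sigma_k^{-3})\delta_{k-n}$. Therefore

$$
L_{k+1}\ge L_k+\tfrac12L_{k-n}-O(k).
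$$

By (4.2), $L_k$ grows at least quadratically, so the last term is $o(L_{k-n})$. The same comparison completes the proof. □

Along these sequences $u^+\ne0$ and $\beta\ne0$, and $\zeta$ is close to one. Hence $u$ and $v$ are independent and $B+D>0$. Under these conditions (1.1) coincides with Davidon's projected update [10, Theorem 5.1], so (a) and (b) apply to that formulation as well.

Part (c) applies to Algorithm 6.1 of [10], started from $x_0,H_0$ and run in exact arithmetic with exact gradients and no stopping test, provided the condition number of $G$ is at most $10^6$. Indeed, its first trial steplength is one. The ratio $(F^+-F)/d^Tg$ is close to $\frac12$, so this step is accepted. The angle test is passed by the Kantorovich inequality. The remaining sign tests are passed because $u^+\ne0$, $\beta\ne0$, $\tau/\beta$ is small and the matrices are positive definite.

## 7. CONCLUSION

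Under the hypotheses of Theorem 6.1, quadratic termination does not decide the rate of a method in the class (1.1). The projected DFP, BFGS and Hoshino updates carry a nonvanishing fraction of the matrix error from each step to the next, and their R-order is one. Optimal conditioning discards this error at least at every second step. Lukšan's cut-off discards it at least once in every $n+1$ steps. In both of these cases the bounds on the order are $1+(1+o(1))(\ln n)/n$ for large $n$.

The theorem is local and concerns unit steps in exact arithmetic. It shows that the probability of the exceptional initial data tends to zero, but not that it equals zero. It does not cover inadmissible cubic terms or initial matrices far from $G^{-1}$. It also does not cover $m=4$ without the cut-off. For that choice $\det H_k$ is constant by [10, Lemma 2.1], so $H_k$ cannot converge to $G^{-1}$ unless $\det H_0=\det G^{-1}$.
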